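\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\def\1{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On Achlioptas' Limit without Independence:\\ $\sqrt{d/3}$ Non-Zero Entries per Column at Moderate Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections with iid $1$-sub-Gaussian entries of variance $1$ reach the optimal target dimension $d=(4+o(1))\epsilon^{-2}\ln(1/\delta)$, and such entries are non-zero with probability at least $1/3$. We determine what becomes of this limit for random matrices of arbitrary law. Suppose that $\epsilon\to0$, that $\delta=\epsilon^\kappa$ with $0<\kappa<1$, and that the input dimension is at least $\epsilon^{-5}$. Then the constant $4$ can be reached with $(1+o(1))\sqrt{d/3}$ non-zero entries per column, and no random matrix reaches it with asymptotically fewer. The number $1/3$ reappears because the constant $4$ forces the inner products of the columns to be asymptotically $1$-sub-Gaussian. For deviation bounds that hold at all tolerances simultaneously, up to a polynomially small error, we also find the exact cost of going further: with $\sqrt{qd}$ non-zero entries per column, the best constant is $4$ times the optimal variance proxy of Achlioptas' three-point law with parameter $q$.
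\end{abstract}

\section{Introduction}
The Johnson-Lindenstrauss lemma~\cite{JL} is usually proved one vector at a time. For a random matrix $A$ with $d$ rows and $p$ columns, and a tolerance $\epsilon>0$, let
\[\delta_A(\epsilon)=\sup_{\|x\|=1}\P\Big(\big|\|Ax\|^2-1\big|>\epsilon\Big)\;.\]
If $\delta_A(\epsilon)\leq1/n^2$, then with probability at least $1/2$ the matrix $A$ preserves all the squared distances between $n$ given points up to a factor $1\pm\epsilon$. For small $\epsilon$ and $\delta$, Gaussian matrices satisfy $\delta_A(\epsilon)\leq\delta$ with
\begin{equation}\label{eq:gaussdim}
d=\big(4+o(1)\big)\,\frac{\ln(1/\delta)}{\epsilon^2}\;.
\end{equation}
When $p$ is large, no random matrix improves on the order of magnitude~\cite{JW,KMN}, nor on the constant~\cite{BGK}. We call (\ref{eq:gaussdim}) the \emph{Gaussian dimension}, and we ask how sparse a matrix can be without giving it up.

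Achlioptas~\cite{Ach} found that nothing is lost if the entries of $\sqrt d\,A$ are drawn independently from
\[P_q=\frac q2\,\delta_{-1/\sqrt q}+(1-q)\,\delta_0+\frac q2\,\delta_{1/\sqrt q}\]
with $q=1/3$. Garivier and Pilliat~\cite{GP} proved that every $1$-sub-Gaussian law of variance $1$ has this property, and that $P_{1/3}$ is the sparsest of these laws. Dependent entries allow more. Following~\cite{DKS}, Kane and Nelson~\cite{KN} obtained the order of magnitude of (\ref{eq:gaussdim}) with $s\asymp\epsilon^{-1}\ln(1/\delta)$ non-zero entries per column, and Skorski~\cite{Sko} obtained the constant $4$ as soon as $s\gg\epsilon^{-1}\ln(1/\delta)$. In the other direction, Nelson and Nguy$\tilde{\hat{\mathrm e}}$n~\cite{NN} showed that some sets of $n$ points require $s\gtrsim\epsilon^{-1}\ln(n)/\ln(1/\epsilon)$ when $n$ is large compared to $d\asymp\epsilon^{-2}\ln n$; see also~\cite{HKLNS}. These lower bounds are not sensitive to the constant in the dimension.

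This paper gives the counterpart of Achlioptas' limit for arbitrary random matrices, when $\epsilon$ is small and $\delta$ is moderately small. Our first contribution is an example. By choosing the supports of the columns along random lines of a finite plane, we move the law $P_q$ from the entries of $A$ to the off-diagonal entries of $A^TA$, where it appears with parameter $q=s^2/d$. For $\delta\geq\epsilon^\kappa$ with $\kappa<1$, this yields the Gaussian dimension with
\begin{equation}\label{eq:threshold}
s=\big(1+o(1)\big)\sqrt{\frac d3}=\Big(\frac2{\sqrt3}+o(1)\Big)\frac{\sqrt{\ln(1/\delta)}}{\epsilon}\;.
\end{equation}
The proportion of non-zero entries thus drops from $1/3$ to $1/\sqrt{3d}$.

Our second and main contribution is that (\ref{eq:threshold}) is optimal, constant included, among \emph{all} random matrices, provided that $p\geq1/(\delta\epsilon^4)$ and that $\delta$ is smaller than every power of $1/\ln(1/\epsilon)$. No independence, symmetry or normalization is assumed, the entries may take any real values, and only their expected number is constrained. Below the threshold, we show that the same example has the best possible constant among the deviation bounds valid for all tolerances at once.

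Section~\ref{sec:lines} describes and analyzes the example. Section~\ref{sec:limits} states the two lower bounds and discusses their assumptions. Section~\ref{sec:welch} contains an inequality on sparse random vectors that both of them use. Their proofs are in Appendix~\ref{sec:proofs}.

\section{Random projections from random lines}\label{sec:lines}
For $q\in(0,1]$, the moment generating function and the optimal variance proxy of $P_q$ are
\[M_q(t)=1-q+q\cosh\Big(\frac t{\sqrt q}\Big)\;,\qquad\sigma^2(q)=\sup_{t>0}\frac{2\ln M_q(t)}{t^2}\geq1\;.\]
Both are non-increasing in $q$, and $\sigma^2(q)=1$ if and only if $q\geq1/3$ \cite[Proposition 2 and its proof]{GP}.

\subsection{Achlioptas' law in the Gram matrix}
Let $Q$ be a prime, let $1\leq s\leq Q$, and set $d=sQ$ and $q=s/Q=s^2/d$. Draw independently a uniform subset $I\subset\F_Q$ of size $s$, uniform affine maps $\ell_1,\dots,\ell_p:\F_Q\to\F_Q$ (the \emph{lines}), and Rademacher signs $U_{r,j}$ for $r\in\F_Q$ and $j\leq p$. The rows of $A$ are indexed by $I\times\F_Q$, and
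\begin{equation}\label{eq:matrix}
A_{(r,b),j}=\frac1{\sqrt s}\,U_{r,j}\,\1\{\ell_j(r)=b\}\;.
\end{equation}
Each column $u_j$ has norm $1$ and exactly $s$ non-zero entries. This is the code-based construction of~\cite{KN} for the Reed-Solomon code of dimension $2$, except that the codewords and the evaluation points are random. Deterministic matrices with similar supports appear in~\cite{DeV,FMT}.

Two non-parallel lines meet exactly once, at an abscissa that belongs to $I$ with probability $q$. For such lines,
\[\tau_{ij}:=\sqrt d\,\langle u_i,u_j\rangle=\frac1{\sqrt q}\sum_{r\in I}U_{r,i}U_{r,j}\1\{\ell_i(r)=\ell_j(r)\}\]
has law $P_q$. The $\tau_{ij}$ are not independent, but they are close enough to it for Chernoff's method.

\begin{theorem}\label{thm:upper}
For every $p\geq1$, $\epsilon>0$, $\theta\in(0,1]$ and every integer $k\geq1$, the matrix (\ref{eq:matrix}) satisfies
\[\delta_A(\epsilon)\leq2\exp\Big(-\frac{d\epsilon^2}{4(\sigma^2(q)+3\theta)}\Big)+\frac{k^4}Q+e^{-k\theta^2q^2/2}+\frac9{\theta^2s}\;.\]
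\end{theorem}

\subsection{Chernoff's method for the Gram matrix}
Let $x$ be a unit vector. We may assume that $|x_1|\geq|x_2|\geq\dots$ and, adding zeros, that $p\geq k$. Write
\[Z:=\sqrt{d/2}\,\big(\|Ax\|^2-1\big)=\sum_jD_j\;,\qquad D_j=\sqrt2\,x_j\sum_{i<j}x_i\tau_{ij}\;,\qquad w=2\sum_{i<j\leq k}x_i^2x_j^2\;.\]

\subsubsection{The large coordinates}
Let $E$ be the event that $\ell_1,\dots,\ell_k$ have distinct slopes and that the abscissae $r_{ij}$ of their intersections are distinct. Two lines have the same slope with probability $1/Q$. Two distinct pairs of lines both meet at a given abscissa with probability $1/Q^2$. Hence $\P(\bar E)\leq k^4/Q$.

Fix lines in $E$. The variables $\tau_{ij}$, $i<j\leq k$, then involve disjoint sets of signs. Moreover, $I$ contains $m$ given points with probability at most $q^m$. Writing $c_{ij}=\cosh(\sqrt{2/q}\,\lambda x_ix_j)-1\geq0$ and expanding the product, we get for all $\lambda\in\R$
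\begin{equation}\label{eq:head}
\E\Big[e^{\lambda\sum_{j\leq k}D_j}\,\Big|\,\ell\Big]=\E_I\prod_{i<j\leq k}\big(1+c_{ij}\1\{r_{ij}\in I\}\big)\leq\prod_{i<j\leq k}M_q\big(\sqrt2\lambda x_ix_j\big)\leq e^{\sigma^2(q)\lambda^2w/2}\;.
\end{equation}

\subsubsection{The small coordinates}
Let $Y_{r,j}=\sum_{i<j}x_iU_{r,i}\1\{\ell_i(r)=\ell_j(r)\}$, so that $D_j=\sqrt{2/q}\,x_j\sum_{r\in I}U_{r,j}Y_{r,j}$ is a Rademacher sum in the signs of column $j$. Integrating the signs of the columns $p,p-1,\dots,k+1$ in this order gives, conditionally on all the other variables,
\begin{equation}\label{eq:tail}
\E\exp\Big(\lambda\sum_{j>k}D_j-\frac{\lambda^2V}2\Big)\leq1\;,\qquad\text{where}\quad V=\frac2q\sum_{j>k}x_j^2\sum_{r\in I}Y_{r,j}^2\;.
\end{equation}
Expand the squares and write $V=V_1+V_2+V_3$, where $V_3$ collects the cross terms and
\[V_1=\frac2q\sum_{j>k}\sum_{i<j}x_i^2x_j^2\,\1\{\ell_i\neq\ell_j\text{ and they meet above }I\}\;,\qquad V_2=\frac{2s}q\sum_{j>k}\sum_{i<j}x_i^2x_j^2\,\1\{\ell_i=\ell_j\}\;.\]
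The $j$-th term of $V_1$ lies in $[0,2x_j^2/q]$, and its mean given $I,\ell_1,\dots,\ell_{j-1}$ is at most $2x_j^2\sum_{i<j}x_i^2$. These bounds sum to at most $1-w$. Since $\sum_{j>k}x_j^4\leq1/k$, the Azuma-Hoeffding inequality yields $\P(V_1>1-w+\theta)\leq e^{-k\theta^2q^2/2}$. Next, $\E V_2\leq1/Q$, so that $\P(V_2>\theta)\leq1/(\theta^2s)$. Finally, for fixed $j$ the sum of the cross terms of $\sum_rY_{r,j}^2$ has second moment at most $2s/Q^2$. By Minkowski's inequality $\E V_3^2\leq8/s$, and $\P(V_3>\theta)\leq8/(\theta^2s)$.

By (\ref{eq:head}) and (\ref{eq:tail}),
\[\E\Big[e^{\lambda Z}\,\1_E\,\1\{V\leq1-w+3\theta\}\Big]\leq e^{\lambda^2(\sigma^2(q)+3\theta)/2}\;.\]
Markov's inequality at the levels $\pm\epsilon\sqrt{d/2}$ completes the proof of Theorem~\ref{thm:upper}.\qed

\subsection{Application to the Johnson-Lindenstrauss lemma}
\begin{corollary}\label{cor}
\emph{(i)} Fix $q\in(0,1]$ and $\gamma<1/2$. If $Q$ is large enough and $s=\lceil qQ\rceil$, then for all $p$ and all $\epsilon>0$,
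\[\delta_A(\epsilon)\leq41\exp\Big(-\frac{d\epsilon^2}{4\sigma^2(q)}\Big)+d^{-\gamma}\;.\]
\emph{(ii)} Fix $\kappa\in(0,1)$, and let $\epsilon,\delta\to0$ with $\delta\geq\epsilon^\kappa$. For every $p$, there is a random matrix with $\delta_A(\epsilon)\leq\delta$ that has the Gaussian dimension (\ref{eq:gaussdim}) and $(1+o(1))\sqrt{d/3}$ non-zero entries in each column.
\end{corollary}
\begin{proof}
Take $\theta=1/\ln Q$ and $k=\lceil2q^{-2}\ln^3Q\rceil$. The last three terms in Theorem~\ref{thm:upper} are $O(\ln^{12}(Q)/Q)$, and $Q\geq\sqrt d$. Let $y=d\epsilon^2/(4(\sigma^2(q)+3\theta))$. Either $e^{-y}\leq1/Q$, or $y\leq\ln Q$ and then $d\epsilon^2/(4\sigma^2(q))\leq y+3$. As $2e^3<41$, this proves (i). For (ii), take $q=1/3$, $\gamma\in(\kappa/2,1/2)$ and the least prime $Q\geq\sqrt{12\ln(50/\delta)}/\epsilon$. Then $\delta_A(\epsilon)\leq41\delta/50+o(\delta)$, and $d$ and $s$ are as claimed because the ratio of consecutive primes tends to $1$.
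\end{proof}
For $n\to\infty$ points with $n\leq\epsilon^{-\kappa/2}$, we recover the dimension $(8+o(1))\ln(n)/\epsilon^2$ of~\cite{GP} with $(1+o(1))\sqrt{8\ln(n)/3}\,/\epsilon$ non-zero entries per column.

\section{Limits to the sparsity of arbitrary random projections}\label{sec:limits}
We say that a random $d\times p$ matrix has \emph{sparsity} $s$ if its expected number of non-zero entries is at most $sp$. The following statements concern sequences of random matrices, all parameters depending on an index that we omit.

\subsection{The threshold}
\begin{theorem}\label{thm:threshold}
Let $A$ be a random $d\times p$ matrix of sparsity $s$ such that $\delta_A(\epsilon)\leq\delta$, where
\begin{equation}\label{eq:regime}
\epsilon\to0\;,\qquad\frac{\ln(1/\delta)}{\ln\ln(1/\epsilon)}\to\infty\;,\qquad p\geq\frac1{\delta\epsilon^4}\;.
\end{equation}
If $d\leq(4+o(1))\,\epsilon^{-2}\ln(1/\delta)$, then $\liminf s^2/d\geq1/3$. If in addition $\delta\leq\epsilon^\kappa$ for a fixed $\kappa>2$, then $s^2/d\to\infty$.
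\end{theorem}
Together with Corollary~\ref{cor}, this shows that (\ref{eq:threshold}) is the exact threshold for the Gaussian dimension whenever (\ref{eq:regime}) holds and $\delta\geq\epsilon^\kappa$ with $\kappa<1$.

Sub-Gaussianity is a sufficient condition in~\cite{GP}. Here it turns out to be necessary, for another variable: if $u$ and $u'$ are randomly chosen and randomly signed columns, then $\tau=\sqrt d\,\langle u,u'\rangle$ must be asymptotically $1$-sub-Gaussian. The reason is the following. Consider a vector that puts a small mass $\alpha$ on one coordinate and spreads the rest over about $\ln(1/\delta)$ others. In units of the Gaussian variance, the interactions among the small coordinates contribute at least $(1-\alpha)^2$ to the deviations. If $\tau$ has variance proxy $v$, their interactions with the large coordinate contribute $2\alpha(1-\alpha)v$. When $v>1$, the sum exceeds $1$ for small $\alpha$. The main difficulty is to justify the first contribution, since the inner products may be strongly dependent (Lemma~\ref{lem:ode}).

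\subsection{What is the cost of going further?}
The deviation bound of~\cite[Proposition 1]{GP} holds for all tolerances simultaneously, and so does Corollary~\ref{cor}(i). Among the bounds of this form, the latter has the best constant at every sparsity $\sqrt{qd}$ with $q\leq1$.
\begin{theorem}\label{thm:exact}
Fix $q\in(0,1]$ and $v,\gamma,C_0>0$. Let $d\to\infty$, and let $A$ be a random $d\times p$ matrix with $p\geq d^3$ and sparsity $s\leq(1+o(1))\sqrt{qd}$. If
\begin{equation}\label{eq:alllevels}
\delta_A(\epsilon)\leq C_0\exp\Big(-\frac{d\epsilon^2}{4v}\Big)+d^{-\gamma}\qquad\text{for all }\epsilon\in(0,1)\;,
\end{equation}
then $v\geq\sigma^2(q)$.
\end{theorem}

\subsection{About the assumptions}
Both theorems concern the data-agnostic guarantee $\delta_A$, and say nothing about matrices chosen after seeing the points. Some condition on $p$ is unavoidable, since the identity matrix is very sparse.

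The second claim of Theorem~\ref{thm:threshold} shows that Corollary~\ref{cor}(ii) does not extend to $\kappa>2$. We do not know the threshold for $\delta=\epsilon^\kappa$ with $\kappa\geq1$. At the other end, our proof sums errors over $\ln(1/\epsilon)$ scales, and we claim no lower bound for constant $\delta$. Finally, Theorem~\ref{thm:exact} uses (\ref{eq:alllevels}) at several tolerances. If only one pair $(\epsilon,\delta)$ satisfying (\ref{eq:regime}) is prescribed and $q<1/3$, Theorem~\ref{thm:threshold} shows that the best constant is strictly larger than $4$, but we do not prove that it equals $4\sigma^2(q)$.

\section{En passant: a Welch bound for sparse vectors}\label{sec:welch}
Welch's inequality~\cite{Wel} states that $\E\langle u,u'\rangle^2\geq1/d$ for iid unit vectors of $\R^d$. Its versions for higher moments do not give the threshold, because those moments may be carried by events of probability much smaller than $\delta$. The following refinement detects sparsity with a function of quadratic growth.
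\begin{proposition}\label{prop:welch}
Let $u,u'$ be iid bounded random vectors of $\R^d$ with $\E\|u\|^2=m$, whose expected number of non-zero coordinates is at most $s$. Then for every $a\geq0$,
\[\E\big(|\langle u,u'\rangle|-a\big)_+^2\geq\frac{(m-as)_+^2}d\;.\]
\end{proposition}
\begin{proof}
We may assume that $c=(m-as)/d>0$. Let $m_i=\E u_i^2$, and set $w_i=c/m_i$ if $m_i>c/2$ and $w_i=0$ otherwise. With $X=\langle u,u'\rangle$ and $Y=\sum_iw_iu_iu_i'$,
\[(|X|-a)_+^2\geq2(|X|-a)|Y|-Y^2\geq2XY-Y^2-2a|Y|\;.\]
Since $w_i\in[0,2]$, all the numbers $w_i+w_j-w_iw_j$ are non-negative. Keeping only the diagonal terms,
\[\E[2XY-Y^2]=\sum_{i,j}(w_i+w_j-w_iw_j)\,\E[u_iu_j]^2\geq\sum_i(2cm_i-c^2)_+\geq2cm-c^2d\;.\]
By the Cauchy-Schwarz inequality, $\E|Y|\leq\sum_iw_im_i\P(u_i\neq0)\leq cs$. The total is at least $2c(m-as)-c^2d=(m-as)^2/d$.
\end{proof}

For unit vectors and $s=\sqrt{qd}$, the variable $\tau=\sqrt d\,\langle u,u'\rangle$ thus satisfies $\E(|\tau|-a)_+^2\geq(1-a\sqrt q)_+^2$, which is an equality for $P_q$. This implies a comparison of exponential moments. Indeed, for $t>0$ the function $y\mapsto\sqrt{\cosh(ty)-1}=\sqrt2\sinh(ty/2)$ is convex on $\R_+$ and vanishes at $0$. Its tangent at $y=1/\sqrt q$ provides $a\in[0,1/\sqrt q)$ and $b>0$, depending on $t$ and $q$, such that
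\begin{equation}\label{eq:tangent}
\cosh(ty)\geq1+b\,(|y|-a)_+^2\quad\text{for all }y\in\R\;,\qquad M_q(t)=1+b\,(1-a\sqrt q)^2\;.
\end{equation}
This holds for every $q>0$, with $M_q$ given by the same formula.

\appendix
\section{Proofs of Theorems~\ref{thm:threshold} and~\ref{thm:exact}}\label{sec:proofs}
We write $L=\ln(1/\delta)$, $K=d\epsilon^2$, $\Delta(u)=\|u\|^2-1$ and $\tau(u,u')=\sqrt d\,\langle u,u'\rangle$. The letters $c,C$ denote positive constants that do not depend on the index of the sequence. In the first two subsections we assume (\ref{eq:regime}), $\delta_A(\epsilon)\leq\delta$ and $K\asymp L$. In particular, $\ln d=e^{o(L)}$.

\subsection{Reduction to a single matrix}
Given a realization of $A$, let $\pi$ be the law of a uniformly chosen column multiplied by a random sign. Let $u_0,u_1,\dots$ be iid with law $\pi$, and $\tau_{ij}=\tau(u_i,u_j)$. A \emph{test} is a unit vector $w\in\R^k$. It \emph{fails} if $\big|\|\sum_jw_ju_j\|^2-1\big|>\epsilon$. Since $k$ uniform indices are distinct with probability at least $1-k^2/p$, the probability of failure, averaged over $A$, is at most $\delta_A(\epsilon)+k^2/p$.

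Let $k_0$ be the power of $2$ in $[dL,2dL)$. We use
\begin{itemize}
\item the \emph{flat} tests $k^{-1/2}(u_1+\dots+u_k)$, for $k\leq L^2$ and for all $k\leq k_0$ such that $k$ or $k+1$ is a power of $2$;
\item the \emph{star} tests $\sqrt\alpha\,u_0+\sqrt{(1-\alpha)/k}\,(u_1+\dots+u_k)$, for $k\leq L^2$ and $1/\alpha\in\{2,\dots,\lceil L\rceil\}$;
\item the \emph{dense} test, in which $w$ is drawn uniformly from the sphere of $\R^{k_0}$.
\end{itemize}
There are $e^{o(L)}$ tests, and their lengths satisfy $k^2/p\leq\delta e^{o(L)}$. By Markov's inequality there is $\delta_1=e^{-L+o(L)}$ such that, with probability at least $1-1/L$ over $A$, each of them fails with probability at most $\delta_1$. We call such a realization \emph{regular}. From now on, probabilities refer to the $u_j$ for a fixed regular realization.

\begin{lemma}\label{lem:tails}
For every $k\leq L^2$,
\begin{equation}\label{eq:star}
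\P\big(|\tau_{01}+\dots+\tau_{0k}|>\sqrt{kK}\big)\leq2\delta_1\;.
\end{equation}
There is a set $G$ with $\pi(G)=1-o(1)$, on which $|\Delta|\leq\epsilon$, such that for all $y\geq0$
\begin{align}
\iint_{G\times G}\tau^2\,\1\{|\tau|>y\}\,d\pi\,d\pi&\leq Ce^{-cy^2}+e^{-L+o(L)}\;,\label{eq:ui2}\\
\iint_{G\times G}\tau^4\,\1\{|\tau|>y\}\,d\pi\,d\pi&\leq Ce^{-cy^2}+\epsilon^{-2}e^{-L+o(L)}\;.\label{eq:ui4}
\end{align}
\end{lemma}
\begin{proof}
If the star test with $\alpha=1/2$ succeeds for both $u_0$ and $-u_0$, then $|\langle u_0,u_1+\dots+u_k\rangle|\leq\epsilon\sqrt k$ by polarization. This gives (\ref{eq:star}). The $\tau_{0j}$ are iid given $u_0$, so by Jensen's inequality $\P(\tau_{01}>\sqrt{K/k})^k\leq2\delta_1$. Taking $k=\lceil K/y^2\rceil$, we get $\P(|\tau_{01}|>y)\leq2e^{-cy^2}$ for $1\leq y\leq\sqrt K$. The region $|\tau|\leq\sqrt K$ therefore contributes at most $Ce^{-cy^2}$ to both integrals.

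Let $k\leq2/\epsilon$ be a power of $2$. Say that $u,u'$ are \emph{$k$-linked} if $|\langle u,u'\rangle|>\epsilon k$. If $u_1,\dots,u_{2k}$ contain a $k$-linked pair, the flat test fails for at least one of the four choices of signs for this pair. Hence such a pair exists with probability at most $4\delta_1$. Say that $u$ is a \emph{$k$-hub} if the vectors $k$-linked to it have measure at least $1/k$. When $u_1$ is a $k$-hub, a linked pair exists with probability at least $1/2$, so the $k$-hubs have measure at most $8\delta_1$. Let $G$ be the set of the $u$ with $|\Delta(u)|\leq\epsilon$ that are $k$-hubs for no such $k$. Then $\pi(G)\geq1-C\delta_1\ln(1/\epsilon)=1-o(1)$.

Let $N_k$ count the $k$-linked pairs $(u_i,u_j)\in G\times G$ with $1\leq i\leq k<j\leq2k$. As $G$ contains no hub, $\E N_k^2\leq\E N_k\,(3+\E N_k)$. By the second moment method, $\E N_k/(3+\E N_k)\leq\P(N_k\geq1)\leq4\delta_1$, and so $\E N_k\leq24\delta_1$. The $k$-linked pairs of $G\times G$ thus have measure at most $24\delta_1/k^2$. Since $|\langle u,u'\rangle|\leq2$ on $G\times G$, it remains to sum over the ranges $k\sqrt K<|\tau|\leq2k\sqrt K$. This gives $O(K\delta_1\ln(1/\epsilon))$ in (\ref{eq:ui2}) and $O(K^2\delta_1/\epsilon^2)$ in (\ref{eq:ui4}).
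\end{proof}

\subsection{Gaussian deviations with few columns}
The next lemma shows that the mutual inner products of about $L$ columns deviate upwards at least as easily as independent Gaussian variables, even when the columns are biased towards a law $\nu$. The proof conditions on all the columns but two, in the spirit of the cavity method for spin glasses~\cite{Tal}.

\begin{lemma}\label{lem:ode}
Let $k\asymp L$ and $y=O(1)$. Let $\nu$ be a probability measure on a set $G'\subset G$, and let $h:G'\to\R$ satisfy $\|h\|_\infty=O(1)$ and $\int h\,d\nu=0$. Set
\[\Omega=\{u_1,\dots,u_k\in G'\}\;,\qquad S=\sum_{1\leq i<j\leq k}\tau_{ij}\;,\qquad H=\sum_{i=1}^kh(u_i)\;.\]
If $\ \P\Big(\Omega\cap\Big\{\dfrac{2S}{k\sqrt K}+\dfrac Hk>y\Big\}\Big)\leq e^{-L+o(L)}$, then $\ L\leq k\,\KL(\nu\|\pi)+\dfrac{y^2K}4+o(L)$.
\end{lemma}
\begin{proof}
Let $J=k\,\KL(\nu\|\pi)$, $N=\binom k2$ and $S_0=yk\sqrt K/2$, so that $S_0^2/(2N)=y^2K/4+o(L)$. Suppose that along a subsequence
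\begin{equation}\label{eq:absurd}
J+\frac{S_0^2}{2N}\leq(1-\eta)L
\end{equation}
for a constant $\eta>0$. Then $\pi(G')\geq e^{-\KL(\nu\|\pi)}\geq c$. Let $E\subset\Omega$ be the event that $S+\sqrt KH/2\leq S_0$ and that all $|\tau_{ij}|\leq\sqrt K$. By assumption and by (\ref{eq:star}), $\P(\Omega\setminus E)\leq e^{-L+o(L)}$. Let $\beta_1=C_1/\sqrt L$, where the constant $C_1$ is so large that $N\beta_1^2/2\geq\beta_1S_0+2L$. For $\beta\in[0,\beta_1]$, define
\[\Phi_\beta=\exp\big(\beta S-H^2/L^{0.9}\big)\;,\qquad\Psi(\beta)=\E[\Phi_\beta\1_E]\;.\]
All the estimates below are uniform in $\beta$. Since $\beta\sqrt K=O(1)$, completing the square in $H$ shows that
\begin{equation}\label{eq:weight}
\Phi_\beta\leq e^{\beta S_0+o(L)}\qquad\text{whenever}\quad S+\sqrt KH/2\leq S_0+O(L)\;.
\end{equation}
Under $\nu^{\otimes k}$, the mean of $H^2$ is $O(L)$. A change of measure and Jensen's inequality give $\E[\Phi_0\1_\Omega]\geq e^{-J-o(L)}$, and hence $\Psi(0)\geq e^{-J-o(L)}$ by (\ref{eq:absurd}). We claim that, for some $\zeta=o(L^{-1/2})$,
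\begin{equation}\label{eq:ode}
\Psi'(\beta)-N(\beta-\zeta)\Psi(\beta)\geq-e^{\beta S_0-L+o(L)}\;.
\end{equation}
Granting this, the derivative of $\Psi(\beta)e^{-N\beta^2/2+N\zeta\beta}$ is at least $-e^{S_0^2/(2N)-L+o(L)}\geq-e^{-J-\eta L+o(L)}$, which is negligible compared to $\Psi(0)$. Hence $\Psi(\beta_1)\geq e^{N\beta_1^2/2-J-o(L)}\geq e^{\beta_1S_0+L-o(L)}$. This contradicts (\ref{eq:weight}).

\medskip\noindent{\bf Isolating two columns.}
By exchangeability, the left-hand side of (\ref{eq:ode}) equals $N\,\E[(\tau_{12}-\beta+\zeta)\Phi_\beta\1_E]$. Let $S'$ and $H'$ be the sums $S$ and $H$ restricted to the indices $3,\dots,k$, and let $F(u)=\sum_{j=3}^k\tau(u,u_j)$. Let $E'\subset\Omega$ be the event that
\begin{gather*}
|\tau_{12}|\leq\sqrt K\;,\qquad|F(u_1)|\leq\sqrt{kK}\;,\qquad|F(u_2)|\leq\sqrt{kK}\;,\\
\pi\big(|F|>\sqrt{kK}\big)\leq\pi(G')/2\;,\qquad S'+\sqrt KH'/2\leq S_0+C_2L\;.
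\end{gather*}
For a large constant $C_2$, the last condition follows from $E$ and the first three. By (\ref{eq:star}) and Markov's inequality, $\P(\Omega\setminus E')\leq e^{-L+o(L)}$. On $E\cup E'$, the bound (\ref{eq:weight}) applies and $|\tau_{12}|\leq\sqrt K$. We may therefore replace $E$ by $E'$, within the error allowed in (\ref{eq:ode}).

Fix $u_3,\dots,u_k\in G'$ satisfying the last two conditions. The conditional expectation of $(\tau_{12}-\beta+\zeta)\Phi_\beta\1_{E'}$ is a positive multiple of
\begin{equation}\label{eq:local}
\iint(\tau-\beta+\zeta)\,\omega\,d\rho\,d\rho\;,\qquad\omega(u,u')=e^{\beta\tau(u,u')-2h(u)h(u')/L^{0.9}}\,\1\{|\tau(u,u')|\leq\sqrt K\}\;,
\end{equation}
where $\rho$ is the probability measure proportional to
\[e^{\beta F-(2H'h+h^2)/L^{0.9}}\,\1\{|F|\leq\sqrt{kK}\}\,\1_{G'}\,d\pi\;.\]
The exponent is $O(\sqrt L)$ and the support has measure at least $\pi(G')/2$, so $d\rho/d\pi\leq e^{O(\sqrt L)}$. It suffices to show that (\ref{eq:local}) is non-negative.

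\medskip\noindent{\bf Positivity.}
By (\ref{eq:ui2}), $\iint\tau^2\1\{|\tau|>L^{1/3}\}\,d\rho\,d\rho\leq e^{-cL^{2/3}}$. As $\omega=O(1)$, this region is negligible in the integrals of $1$, $\tau$, $\tau^2$, $\omega$ and $\tau\omega$. When $|\tau|\leq L^{1/3}$, we have $\beta\tau=O(L^{-1/6})$, whence $\omega=1+o(1)$ and
\[\tau\omega=\tau+(1+o(1))\,\beta\tau^2+O(L^{1/3-0.9})\;.\]
Now $\iint\tau\,d\rho\,d\rho=\sqrt d\,\|\int u\,d\rho\|^2\geq0$, and $\iint\tau^2\,d\rho\,d\rho\geq(1-\epsilon)^2$ by Proposition~\ref{prop:welch} with $a=0$. Thus $\iint\tau\omega\,d\rho\,d\rho\geq\beta-o(L^{-1/2})$ and $\iint\omega\,d\rho\,d\rho=1+o(1)$, uniformly in $u_3,\dots,u_k$. So (\ref{eq:local}) is non-negative for a suitable $\zeta=o(L^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
Adding zero rows only decreases $s^2/d$, so we may assume that $K=(4+o(1))L$. By Markov's inequality, $A$ has at most $(1+3/L)sp$ non-zero entries with probability at least $3/(L+3)>1/L$. We fix a regular realization with this property. The first two steps show that most columns have squared norm $1+o(\epsilon)$.

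\medskip\noindent{\bf The columns are not too short.}
We show that $\int_G\Delta\,d\pi\geq-o(\epsilon)$. We first bound the influence of the columns outside $G$. Let $\pi_k=\pi(\Delta>2\epsilon k)$. We claim that $k\pi_k\leq4\delta_1$ for every power of two $k\leq k_0$. This is clear for $k=1$. For $k\geq2$, induction gives $k\pi_k\leq k\pi_{k/2}\leq8\delta_1$. Consider the event that $u_i$ is the only one of $u_1,\dots,u_k$ with $\Delta>2\epsilon k$, and that the $k-1$ others pass their flat test. These $k$ events are disjoint, and each has probability at least $\pi_k/2$. On each of them, the mean of $\|u_1+\dots+u_k\|^2$ over the sign of $u_i$ exceeds $k(1+\epsilon)$, so one of the two signs fails the flat test. Hence $\delta_1\geq k\pi_k/4$, as claimed.

Consequently, with probability $1-o(1)$ none of $u_1,\dots,u_{k_0}$ has $\Delta>2\epsilon k_0$, and
\[\int_{\bar G}\Delta_+\1\{\Delta\leq2\epsilon k_0\}\,d\pi\leq2\epsilon\,\pi(\bar G)+C\epsilon\,\delta_1\ln k_0=o(\epsilon)\;.\]
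Suppose that $\int_G\Delta\,d\pi\leq-4\eta\epsilon$ along a subsequence, for a constant $\eta\in(0,1/4]$. By the inequalities of Markov and Chebyshev, the matrix $B$ with columns $u_1,\dots,u_{k_0}$ satisfies $\|B\|_F^2\leq k_0(1-3\eta\epsilon)$ with probability $1-o(1)$.

Fix such a $B$. We use the radial argument of~\cite{KMN,BGK}. If $g$ is a standard Gaussian vector of $\R^{k_0}$, then $\|Bg\|^2=\sum_{i\leq d}\lambda_ig_i^2$ in a suitable basis, so $\|Bg\|^2=\chi\Theta$ where $\chi=\sum_{i\leq d}g_i^2$ is independent of $\Theta$. The centered variable $X=\|Bg\|^2-\|B\|_F^2$ satisfies $\E X^4\leq15(\E X^2)^2$, which implies $\P(X\leq0)\geq1/60$. Also, $\P(\chi<d-20\sqrt d)\leq1/200$. As $1/\sqrt d=o(\epsilon)$, with probability at least $1/100$ we have $\Theta\leq(k_0/d)(1-3\eta\epsilon+o(\epsilon))$. By the moderate deviations of the chi-square law,
\[\P\big(\chi\leq d(1-(1-\eta)\epsilon)\big)=e^{-(1-\eta)^2K/4+o(K)}\;,\qquad\P\big(\|g\|^2<k_0(1-\eta\epsilon)\big)\leq e^{-cL^2}\;.\]
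So $\|Bg\|^2/\|g\|^2<1-\epsilon$ with probability at least $e^{-(1-\eta)^2L-o(L)}$. This is impossible, since the dense test fails with probability at most $\delta_1$.

\medskip\noindent{\bf The columns are not too long.}
Let $\eta\in(0,1)$, and suppose that $G'=G\cap\{\Delta>\eta\epsilon\}$ has measure at least $c$ along a subsequence. On $\Omega$, the flat test fails as soon as $2S/(k\sqrt K)>1-\eta$. Lemma~\ref{lem:ode} with $h=0$ and $\nu=\pi(\cdot\,|G')$ gives $L\leq k\ln(1/c)+(1-\eta)^2L+o(L)$. This is false if $k$ is a small enough multiple of $L$. Hence $\int_G\Delta_+\,d\pi=o(\epsilon)$, and by the previous step $\int_G|\Delta|\,d\pi=o(\epsilon)$. Removing from $G$ a set of measure $o(1)$, we may assume that $\sup_G|\Delta|=o(\epsilon)$.

\medskip\noindent{\bf The inner products are $1$-sub-Gaussian.}
By (\ref{eq:ui2}), every subsequence has a further subsequence along which $\tau_{01}$ converges in law to a symmetric variable $\tau_\infty$. We show that $\E e^{t\tau_\infty}\leq e^{t^2/2}$ for all $t>0$. Otherwise, there are $t,M>0$ and $v>1$ such that $\E[e^{t\tau_\infty}\1\{|\tau_\infty|<M\}]>e^{vt^2/2}$. The $u_0\in G$ for which
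\[z(u_0):=\int_Ge^{t\tau(u_0,u)}\,\1\{|\tau(u_0,u)|<M\}\,d\pi(u)\geq e^{vt^2/2}\]
then have measure at least $c$. By Markov's inequality we can fix one of them, conditionally on which every star test fails with probability at most $e^{-L+o(L)}$.

Let $G'=\{u\in G:|\tau(u_0,u)|<M\}$, let $d\nu=z(u_0)^{-1}e^{t\tau(u_0,\cdot)}\1_{G'}\,d\pi$, and let $m=\int\tau(u_0,\cdot)\,d\nu$. Then
\[0\leq\KL(\nu\|\pi)\leq tm-\frac{vt^2}2\leq\frac{m^2}{2v}\;,\]
and in particular $vt/2\leq m\leq M$. Let $\alpha$ be the inverse of a fixed integer, so large that
\[\Gamma:=(1-\alpha)^2+2\alpha(1-\alpha)v>1\;.\]
Choose $k\asymp L$ such that $\xi:=m\sqrt{k/K}$ tends to $v\sqrt{\alpha(1-\alpha)}/\Gamma$, and let $h=2\sqrt{\alpha k/((1-\alpha)K)}\,(\tau(u_0,\cdot)-m)$. On $\Omega$, the error of the star test divided by $\epsilon$ is
\[o(1)+2\sqrt{\alpha(1-\alpha)}\,\xi+(1-\alpha)\Big(\frac{2S}{k\sqrt K}+\frac Hk\Big)\;.\]
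Lemma~\ref{lem:ode} therefore applies with $y=(1-\alpha)/\Gamma+o(1)$. It gives
\[L\leq K\Big(\frac{\xi^2}{2v}+\frac{y^2}4\Big)+o(L)=\frac K{4\Gamma}+o(L)=\frac L\Gamma+o(L)\;,\]
a contradiction.

\medskip\noindent{\bf Conclusion.}
Consider a subsequence along which $s^2/d\leq q$ for a constant $q>0$, and $\tau_{01}$ converges in law to $\tau_\infty$. Let $u,u'$ be iid with law $\pi(\cdot\,|G)$. They have at most $(1+o(1))s$ non-zero coordinates on average. By Proposition~\ref{prop:welch} and the uniform integrability (\ref{eq:ui2}), $\E(|\tau_\infty|-a)_+^2\geq(1-a\sqrt q)_+^2$ for all $a\geq0$. By (\ref{eq:tangent}),
\[M_q(t)\leq\E\cosh(t\tau_\infty)\leq e^{t^2/2}\qquad\text{for all }t>0\;.\]
Comparing the terms in $t^4$ yields $q\geq1/3$, which is the first claim.

Now assume that $\delta\leq\epsilon^\kappa$ with $\kappa>2$. The variable $\tau_\infty$ is $1$-sub-Gaussian with variance $1$, so $\E\tau_\infty^4\leq3$. By (\ref{eq:ui4}), $\E\tau(u,u')^4\leq3+o(1)$. On the other hand, let $r=\E\|u\|_4^4$, which is at least $(1-o(1))/s$ by the inequalities of Cauchy-Schwarz and Jensen. With $u_i$ now denoting the coordinates of $u$, we keep part of the terms of $\E\langle u,u'\rangle^4=\sum_{i,j,k,l}\E[u_iu_ju_ku_l]^2$:
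\[\E\tau(u,u')^4\geq d^2\sum_i\E[u_i^4]^2+3d^2\sum_{i\neq j}\E[u_i^2u_j^2]^2\geq dr^2+3\big(\E\|u\|^4-r\big)^2\;.\]
This forces $r\to0$, then $dr^2\to0$, and so $d/s^2\to0$. Hence $s^2/d$ is bounded along no subsequence.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}
We use two standard facts on graph limits. A \emph{kernel} is a bounded symmetric measurable function on $[0,1]^2$, and its cut norm is $\|W\|_\square=\sup_{B,B'}|\int_{B\times B'}W|$. First, from a uniformly bounded sequence of pairs of kernels, one can extract a subsequence that converges in cut norm after a measure-preserving rearrangement of $[0,1]$ common to both kernels. This is the compactness theorem of Lov\'asz and Szegedy~\cite{LS}, whose proof is the same for one kernel or for two; see~\cite{ADW} for a general version. Second, the clique densities $\int_{[0,1]^k}\prod_{i<j}W(x_i,x_j)\,dx$ are continuous in cut norm on uniformly bounded kernels~\cite[Lemma 10.23]{Lov}.

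Fix $t>0$ and $\eta\in(0,1/2)$, and let $q'=(1+2\eta)^2q$. We prove that $M_{q'}(t)-\eta\leq e^{vt^2/2}$, which gives the theorem as $\eta\to0$. Constants may depend on $t,\eta,q,v,\gamma$ and $C_0$.

\medskip\noindent{\bf Choice of the matrix.}
We may assume that $\gamma\leq1$. For $d\epsilon^2=4v\gamma\ln d$ and $\delta=(C_0+1)d^{-\gamma}$, the assumptions of Lemma~\ref{lem:tails} hold. Let $Z_k=\sqrt{d/2}\,\big(\|u_1+\dots+u_k\|^2/k-1\big)$. If $n_d\to\infty$ slowly enough, (\ref{eq:alllevels}) shows that
\[\sum_{k,z=1}^{n_d}2^{-k-z}e^{z^2/(2v)}\,\P(|Z_k|>z)\]
has mean at most $C_0+1$ over $A$. By Markov's inequality, there is a regular realization with at most $(1+\eta)sp$ non-zero entries such that
\begin{equation}\label{eq:Zk}
\P(|Z_k|>z)\leq C\,2^{k+z}e^{-z^2/(2v)}\qquad\text{for all integers }1\leq k,z\leq n_d\;.
\end{equation}
Let $G_1$ be the set of the $u\in G$ that have at most $(1+2\eta)s$ non-zero coordinates and satisfy $\sqrt d\,|\Delta(u)|\leq C_3$. For a large constant $C_3$, Markov's inequality and (\ref{eq:Zk}) with $k=1$ give $\pi(G_1)\geq\eta/4$. The law $\pi_1=\pi(\cdot\,|G_1)$ is still symmetric.

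When $u_1,\dots,u_k\in G_1$, the sum $S_k=\sum_{1\leq i<j\leq k}\tau_{ij}$ equals $kZ_k/\sqrt2+O(k)$. Summing (\ref{eq:Zk}) over $z$, we obtain for all fixed $k$ and $T$
\begin{equation}\label{eq:clique}
\limsup_{d\to\infty}\ \E_{\pi_1}\min\big(e^{t|S_k|},T\big)\leq\exp\Big(\frac{vt^2k^2}4+Ck\Big)\;,
\end{equation}
where $C$ depends neither on $k$ nor on $T$.

\medskip\noindent{\bf Local bounds.}
Let $W_\pm=\min(e^{\pm t\tau},T)$ and $R=e^{vt^2}$. Let $\rho,\rho'$ be probability measures with densities bounded by a constant $D$ with respect to $\pi_1$. Two applications of Jensen's inequality give
\[\Big(\iint W_\pm\,d\rho\,d\rho'\Big)^{k^2}\leq D^{2k}\,\E_{\pi_1}\prod_{1\leq i\leq k<j\leq2k}W_\pm(u_i,u_j)\;.\]
The sum of the $\tau_{ij}$ over these pairs is $(S_{2k}-\tilde S_{2k})/2$, where $\tilde S_{2k}$ is obtained by changing the signs of $u_1,\dots,u_k$ and has the same law as $S_{2k}$. By (\ref{eq:clique}), the right-hand side is asymptotically at most $2D^{2k}e^{vt^2k^2+2Ck}$. Letting $k\to\infty$, we get for every $T$
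\begin{equation}\label{eq:above}
\limsup_{d\to\infty}\iint W_\pm\,d\rho\,d\rho'\leq R\;.
\end{equation}
Let $2/t\leq M\leq M'$. We use (\ref{eq:above}) with $T=e^{tM'}$ on the range $M<|\tau|\leq M'$, and (\ref{eq:ui2}) beyond. Letting $M'\to\infty$ yields
\[\limsup_{d\to\infty}\iint\tau^2\,\1\{|\tau|>M\}\,d\rho\,d\rho\leq2RM^2e^{-tM}\;,\]
and this bound does not depend on $D$.

Let $a,b$ be given by (\ref{eq:tangent}) for $t$ and $q'$. We now fix $M\geq2/t$ and $T=e^{tM}$ such that $T\geq2R$ and $2bRM^2e^{-tM}\leq\eta$. Pointwise,
\[\frac{W_++W_-}2\geq1+b\,(|\tau|-a)_+^2-b\,\tau^2\1\{|\tau|>M\}\;,\qquad W_\pm\geq\frac2R-\frac{W_\mp}{R^2}\;.\]
Proposition~\ref{prop:welch} applies to $\rho$, which is supported on $G_1$. With the first inequality, it gives
\begin{equation}\label{eq:below}
\liminf_{d\to\infty}\iint\frac{W_++W_-}2\,d\rho\,d\rho\geq M_{q'}(t)-\eta\;.
\end{equation}

\medskip\noindent{\bf Passing to the limit.}
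Represent $\pi_1$ on $[0,1]$, and let $(\bar W_+,\bar W_-)$ be a limit of $(W_+,W_-)$ in cut norm. For a set $B\subset[0,1]$ of measure $|B|>0$, let $[\,\cdot\,]_B$ denote the average over $B\times B$. The uniform law on $B$ corresponds to measures $\rho$ with $D=1/|B|$. By (\ref{eq:above}), $\bar W_\pm\leq R$ almost everywhere. The second pointwise inequality is linear, so it passes to the limit and gives $\bar W_\pm\geq1/R$. By (\ref{eq:below}),
\begin{equation}\label{eq:arith}
\frac{[\bar W_+]_B+[\bar W_-]_B}2\geq M_{q'}(t)-\eta\;.
\end{equation}
By Jensen's inequality, the density of $k$-cliques in $\bar W_\pm$ is at least $|B|^k\exp\big(\binom k2[\ln\bar W_\pm]_B\big)$. It is also bounded by the right-hand side of (\ref{eq:clique}). Letting $k\to\infty$,
\begin{equation}\label{eq:geom}
[\ln\bar W_\pm]_B\leq\frac{vt^2}2\;.
\end{equation}

It remains to find a set $B$ on which both kernels are nearly constant. We use Ramsey's theorem, as is classical in connection with regularity lemmas~\cite{Rod}. Let $\theta>0$ and $n\geq1$. Take many distinct points $x_i\in(0,1)$ such that every $(x_i,x_j)$ with $i\neq j$ is a Lebesgue point of both kernels; almost every choice works. Color the pairs by the values of $(\bar W_+,\bar W_-)$ rounded to precision $\theta$, and extract $n$ points whose pairs all have the same color $(w_+,w_-)\in[1/R,R]^2$. If $B$ is the union of $n$ intervals of the same small length centered at these points, then $[\,|\bar W_\pm-w_\pm|\,]_B\leq2\theta+R/n$. The logarithm is $R$-Lipschitz on $[1/R,R]$, so (\ref{eq:geom}) gives
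\[\ln[\bar W_\pm]_B\leq\frac{vt^2}2+2R\Big(2\theta+\frac Rn\Big)\;.\]
We insert this in (\ref{eq:arith}), and let $\theta\to0$ and $n\to\infty$ to obtain $M_{q'}(t)-\eta\leq e^{vt^2/2}$.\qed

\end{document}
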